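# Sharp dimension-free approximation rates for the density of independent inputs projected onto an active subspace

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient-based dimension reduction replaces $N$ random inputs by $n$ linear combinations, and the reduced model then needs the joint density of those combinations. We determine how many coefficients a piecewise polynomial or piecewise rational function on an arbitrary convex mesh needs to approximate this density with $L^1$ error $\epsilon$. The dimension $n$ is fixed. The inputs are independent and identically distributed, with a bounded, compactly supported density that is analytic apart from finitely many one-sided power singularities, of orders $s_1,\dots,s_q$. In the worst case over all $N$ and all subspaces, the answer as $\epsilon\to0$ is

$$2^{(1+o(1))\,n\sqrt{2\kappa\log_2(1/\epsilon)}},\qquad\text{where}\quad \sum_{j=1}^q2^{-\kappa s_j}=1 .$$

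The optimal convergence is therefore independent of $N$, faster than every power, and slower than exponential. For uniform inputs $\kappa=1$, and explicit subspaces with dyadic weights are extremal up to a power of $\log(1/\epsilon)$. For $n\ge2$, overlapping polynomial pieces achieve a strictly smaller worst-case exponent than meshes. The results concern the size of the approximation, not the time needed to compute it.

## Introduction

Many models in uncertainty quantification have thousands of random inputs, while the quantity of interest (QoI) varies appreciably in only a few directions. Stoyanov and Webster [16] identify these directions from samples of the gradient and project the problem onto the resulting active subspace. The expected QoI becomes a low-dimensional integral against the projected density of the inputs.

For Gaussian inputs the projected density is again Gaussian. Two of the three examples in [16], however, have uniform inputs on a cube, including a reactor problem that is reduced from 3000 variables to two or four. For such distributions, Remark 2 of [16] replaces the projected density by local averages, estimated by sampling. A histogram of such averages converges only algebraically, even with unlimited samples. Since the purpose of the reduction is to make rapidly convergent methods available, we ask how far this step can be improved.

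For uniform inputs, the projected density is a box spline [4]. It is exactly piecewise polynomial, but it can have $2^N-1$ pieces already in one variable, and computing its distribution function is #P-hard [8]. Deterministic approximation schemes for the associated volumes [1, 11, 13] have costs polynomial in $N$ and $1/\epsilon$. Edgeworth expansions [3] are short, but their accuracy depends on every input having a small weight, which fails when a few inputs dominate.

The best bounds we know that hold for every subspace and every $N$ come from shape constraints. Log-concave inputs have log-concave projections. In one variable these can be approximated with $\widetilde O(\epsilon^{-1/2})$ linear pieces [5], and in several variables there are bounds polynomial in $1/\epsilon$ [7]. Such estimates do not use independence.

We show that independence improves these powers of $1/\epsilon$ to a subpolynomial bound, and we find the exact constant in its exponent. Fix $n$, let the inputs have a common density as in Definition 1, and put $\lambda=\log_2(1/\epsilon)$. Every projected density has a piecewise polynomial approximation with $\lambda^{O(1)}2^{n\sqrt{2\kappa\lambda}}$ coefficients. Conversely, some projections of only $O(\sqrt\lambda)$ inputs need $2^{n\sqrt{2\kappa\lambda}-O(\lambda^{2/5})}$ coefficients, even with rational pieces, arbitrary convex cells, and degrees that vary from cell to cell.

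Several ingredients are classical. The equation for $\kappa$ is Shannon's formula for the capacity of a channel with unequal symbol durations [15]. We use Ball's method for Fourier integrals of projections [2], and partitions of unity for slowly varying metrics [12, §1.4]. Fourier localization also underlies succinct descriptions of sums of independent integer variables [6]. Our dyadic examples are finite versions of the convolution studied by Fabius [10], and random perturbation of weights is a known way to control overlaps in self-similar measures [14].

In §1 we define the approximation problem. In §2 we relate the singularities of the input density to $\kappa$. The upper bound is proved in §3, and the matching examples are constructed in §4.

## 1 Problem setting

Let $\boldsymbol y=(y_1,\dots,y_N)$ have independent components with a common density $\varrho$.

**Definition 1 (Admissible inputs)** A compactly supported probability density $\varrho$ is *admissible* if it is real analytic outside finitely many points $z_1<\dots<z_q$ and, for small $x\neq0$,

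$$\varrho(z_j+x)=h_j(x)+(\sigma_jx)_+^{s_j-1}k_j(x).\tag{1.1}$$

Here $\sigma_j=\pm1$, the *order* $s_j\ge1$ is real, $h_j$ and $k_j$ are real analytic near $0$, and $k_j(0)\ne0$. We read $x_+^0$ as the indicator of $x>0$.

The points $z_1$ and $z_q$ are the ends of the support, so $q\geq2$. Hence there is a unique $\kappa>0$ with

$$\sum_{j=1}^q2^{-\kappa s_j}=1.\tag{1.2}$$

**Example 1 (Common distributions)**

| Density | Orders | $\kappa$ |
|---|---|---|
| uniform, or Gaussian truncated to a bounded interval | $1,1$ | $1$ |
| triangular with an interior mode | $2,2,2$ | $\frac12\log_23$ |
| Beta$(s,s)$, $s\ge1$ | $s,s$ | $1/s$ |
| Beta$(1,2)$ | $1,2$ | $\log_2\frac{1+\sqrt5}2$ |
| step function with $q$ jumps | $1,\dots,1$ | $\log_2q$ |

### 1.1 Approximating the projected density

Let $A\in\mathbb R^{n\times N}$ have rank $n$, with rows spanning the active subspace and with columns $a_1,\dots,a_N$. Write $p_A$ for the density of $A\boldsymbol y$. The reduced integral in [16, (1.9)] has the form $\int\widehat Q\,p_A$. If $p_A$ is replaced by $g$, the largest error over all reduced QoIs with $|\widehat Q|\le1$ is $\|p_A-g\|_1$. This class includes indicators of failure regions. A particular smooth $\widehat Q$ may of course be integrated from moments, without approximating $p_A$.

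**Definition 2 (Size)** A function $g$ is *piecewise rational* if there are finitely many disjoint open convex cells $S_i\subset\mathbb R^n$ such that $g$ is a ratio of polynomials of degree at most $d_i$ on $S_i$, and $g=0$ almost everywhere outside the cells. Its *size* is $\sum_i(d_i+1)^n$. It is *piecewise polynomial* if all denominators are constant.

Up to a factor depending on $n$, the size is the number of coefficients. Neither size nor $L^1$ error changes when densities are transformed by an invertible affine map. We may therefore center $\varrho$ and choose any basis of the active subspace. Every subspace can occur, since the gradients of $|A\boldsymbol y|^2$ span the row space of $A$.

Throughout, $n$ and an admissible $\varrho$ are fixed, the tolerance is $2^{-\lambda}$, and $\lambda$ is sufficiently large in terms of $n$ and $\varrho$. Constants $C,c>0$, and those in $O(\cdot)$, depend only on $n$ and $\varrho$. We write $\mathrm{poly}$ for a quantity bounded by $\lambda^C$. In particular, $\mathrm{poly}$ never depends on $N$ or $A$.

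## 2 The Singular Points and the Exponent

Let $\varphi(u)=\mathbb E[e^{\mathrm iuy_1}]$. Each singular point contributes one oscillating term to $\varphi$.

**Lemma 1 (Fourier decomposition)** We have $\varphi(u)=\sum_{j=1}^qe^{\mathrm iz_ju}R_j(u)$, where

$$|R_j^{(m)}(u)|\le(m+2)^{C(m+1)}|u|^{-s_j-m}\qquad(|u|\ge1,\ m\ge0),\tag{2.1}$$

$$R_j(u)=\gamma_ju^{-s_j}\bigl(1+O(1/u)\bigr)\qquad(u\to+\infty),\tag{2.2}$$

and $\gamma_j\ne0$. Moreover,

$$|\varphi(u)|\le(1+cu^2)^{-1/2}\qquad(u\in\mathbb R).\tag{2.3}$$

**Proof.** Call a compactly supported function *Gevrey* if its derivatives of order $m$ are bounded by $C^{m+1}(m!)^2$. Cutoff functions of this kind exist [12, §§1.3–1.4]. Multiplying each $k_j$ by such a cutoff gives

$$\varrho(x)=v_0(x)+\sum_j\bigl(\sigma_j(x-z_j)\bigr)_+^{s_j-1}v_j(x-z_j),$$

where all $v_j$ are Gevrey and $v_j(0)\ne0$ for $j\geq 1$. Up to reflection, each singular term leads to an integral

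$$R(u)=\int_0^\infty x^{s-1}v(x)e^{\mathrm iux}\,dx.$$

The standard endpoint expansion [9, §2.8] is $R(u)=\Gamma(s)e^{\mathrm i\pi s/2}v(0)u^{-s}+O(u^{-s-1})$, which gives (2.2).

For (2.1), put $\theta=s+m-1$ and split the integral for $R^{(m)}$ at $1/|u|$. The first part is $O(|u|^{-\theta-1})$. In the second, integrate by parts $\lceil\theta\rceil+2$ times. For each order $l$ that occurs,

$$|(x^\theta v)^{(l)}|\le(m+2)^{C(m+1)}x^{\theta-l}.$$

Thus every boundary term, and the remaining integral, is at most $(m+2)^{C(m+1)}|u|^{-\theta-1}$. The contribution of $v_0$ satisfies (2.1) by integration by parts and decays faster than any power, so we include it in $R_1$.

Finally, $(|\varphi(u)|^{-2}-1)/u^2$ tends to the variance of $y_1$ as $u\to0$. It is bounded away from zero at infinity by (2.1), and on compact sets away from $0$ because $|\varphi|<1$ there. This gives (2.3). □

Expanding a product of $M$ characteristic functions selects one singular point for each input. We record the selection as a *word* $\boldsymbol j\in\{1,\dots,q\}^M$. Given vectors $a_i$ and scales $t_i\ge0$, its *center* and *cost* are

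$$c(\boldsymbol j)=\sum_iz_{j_i}a_i,\qquad w(\boldsymbol j)=\sum_is_{j_i}t_i.\tag{2.4}$$

The corresponding term will be located near $c(\boldsymbol j)$ and have amplitude about $2^{-w(\boldsymbol j)}$. Both the upper and the lower bound use the following count.

**Lemma 2 (Counting centers)** Let $a_1,\dots,a_M\in\mathbb R^\nu$, with $\nu\le n$ and $|a_i|\le b2^{t_i}$ for some $b\ge1$. For $\Lambda>0$ put $K=\sqrt{2\nu\kappa\Lambda}$. The centers of the words of cost at most $\Lambda$ can be covered by

$$C(K+2)\bigl(b(M+1)\bigr)^\nu2^K$$

unit cubes.

**Proof.** For such a word, let $F(\tau)=\kappa\sum_{i:\,t_i>\tau}s_{j_i}$. Then

$$\int_0^\infty F(\tau)\,d\tau=\kappa w(\boldsymbol j)\le\frac{K^2}{2\nu}=\int_0^{K/\nu}(K-\nu\tau)\,d\tau.$$

Hence $F(\tau)\le K-\nu\tau$ somewhere in $[0,K/\nu]$. As $F$ is nonincreasing, rounding up gives an integer $0\le\tau\le K+1$ with $F(\tau)\le K+\nu-\nu\tau$.

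Fix this integer. By (1.2), the sum of $2^{-F(\tau)}$ over all choices of the letters with $t_i>\tau$ is one. At most $2^{K+\nu-\nu\tau}$ choices therefore satisfy the inequality. For each choice, the other letters move the center within a cube of side $Cb(M+1)2^\tau$. Cover these cubes by unit cubes and sum over $\tau$. □

## 3 The approximation approach and error analysis

We split frequency space into polynomially many regions, on each of which the scales $t_i$ are fixed. Each region contributes a band-limited function that is negligible away from the centers counted in Lemma 2.

**Theorem 1 (Dimension-free upper bound)** *Fix $n$ and an admissible $\varrho$. For all sufficiently large $\lambda$, every $N$, and every $A\in\mathbb R^{n\times N}$ of rank $n$, there is a piecewise polynomial $g$ with*

$$\|p_A-g\|_1\le2^{-\lambda},\qquad \operatorname{size}(g)\le\lambda^C\,2^{n\sqrt{2\kappa\lambda}}.$$

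**Proof.** Assume that $\mathbb E[y_i]=0$, that $AA^T=\mathrm{Id}$, and that no column vanishes. Put

$$T=2^{5\lambda},\qquad P=\lceil\lambda^2\rceil,\qquad\Lambda=\lambda+\sqrt\lambda.$$

*Step 1: smoothing.* Let $\varphi_A(\xi)=\prod_i\varphi(a_i\cdot\xi)$. By (2.3), $|\varphi_A(\xi)|\le(1+c|\xi|^2)^{-1/2}$. Since $\sum_ia_ia_i^T=\mathrm{Id}$, the geometric Brascamp–Lieb inequality [2] states that

$$\int_{\mathbb R^n}\prod_ih\bigl(a_i\cdot\xi/|a_i|\bigr)^{|a_i|^2}d\xi\le\Bigl(\int_{\mathbb R}h\Bigr)^n$$

for integrable $h\ge0$. Take $h(t)=(1+ct^2)^{-3/4}$. Since $(1+ct^2)^{|a_i|^2}\le1+c|a_i|^2t^2$, we obtain $\int|\varphi_A|^{3/2}\le C$.

Let $\tilde p$ be the density with characteristic function $\tilde\varphi(\xi)=\varphi_A(\xi)e^{-|\xi|^2/(2T^2)}$. By Plancherel's theorem,

$$\|p_A-\tilde p\|_2^2\le C\sup_\xi\,(1+c|\xi|^2)^{-1/4}\min(1,|\xi|/T)\le CT^{-1/2}.$$

On $U=[-\lambda,\lambda]^n$, the $L^1$ distance is therefore at most $\mathrm{poly}\cdot2^{-5\lambda/4}$. By Hoeffding's inequality, $p_A$ has mass at most $Ce^{-c\lambda^2}$ outside $U$. We set $g=0$ there. It remains to approximate $\tilde p$ uniformly on $U$ within $\mathrm{poly}\cdot2^{-\Lambda}$.

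*Step 2: removing the dependence on $N$.* For a set $I$ of columns, let

$$\Sigma=T^{-2}\mathrm{Id}+\sum_{i\notin I}a_ia_i^T,\qquad|\xi|_\Sigma^2=\xi^T\Sigma\xi.$$

Start with $I=\emptyset$. While some $i\notin I$ has $a_i^T\Sigma^{-1}a_i>1/P$, add it to $I$. Each addition multiplies $\det\Sigma$ by less than $1-1/P$. Since $T^{-2n}\le\det\Sigma\le2^n$, the process ends with $|I|\le CP\lambda$ and

$$(a_i\cdot\xi)^2\le|\xi|_\Sigma^2/P\qquad(i\notin I).$$

Write $\tilde\varphi(\xi)=\Phi(\xi)\prod_{i\in I}\varphi(a_i\cdot\xi)$, where

$$\Phi(\xi)=e^{-|\xi|^2/(2T^2)}\prod_{i\notin I}\varphi(a_i\cdot\xi),$$

and let $\Omega=\{|\xi|_\Sigma^2\le P\}$. For $\xi\notin\Omega$ and $i\notin I$, we have $\min(1,(a_i\cdot\xi)^2)\ge P(a_i\cdot\xi)^2/|\xi|_\Sigma^2$. Also, (2.3) implies $|\varphi(u)|\le e^{-c\min(1,u^2)}$. Hence $|\Phi|\le e^{-cP}$ outside $\Omega$. Taking the geometric mean with the bound $e^{-|\xi|^2/(2T^2)}$ gives

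$$\int_{\mathbb R^n\setminus\Omega}|\tilde\varphi|\le CT^ne^{-cP/2}\le2^{-\Lambda}.\tag{3.1}$$

The function $\Phi$ is the characteristic function of a Gaussian plus a sum of independent bounded centered vectors. Its subgaussian moment bounds give

$$|\partial_\zeta^m\Phi|\le(Cm|\zeta|_\Sigma)^m\qquad(m\ge1).\tag{3.2}$$

*Step 3: partitioning the frequencies.* Let $b$ be a large constant. Label each $\xi\in\Omega$ by the integers

$$t_i=\max\bigl(0,\lfloor\log_2(|a_i\cdot\xi|/b)\rfloor\bigr),\qquad i\in I.$$

Since $|\xi|\le T\sqrt P$, we have $t_i=O(\lambda)$. The label is thus determined by the position of $\xi$ relative to $\mathrm{poly}$ hyperplanes. As $n$ is fixed, only $\mathrm{poly}$ labels occur. To each label $t$ attach the norm

$$|\zeta|_t^2=|\zeta|_\Sigma^2+\sum_{i\in I}\frac{(a_i\cdot\zeta)^2}{(b2^{t_i})^2}.$$

Points with label $t$ satisfy $|\xi|_t^2\le P+4|I|$. They therefore have a $1/8$-net, consisting of $\mathrm{poly}$ points with the same label.

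List the points of all these nets as $\xi_1,\xi_2,\dots$, and write $|\cdot|_k$ for the norm attached to $\xi_k$. By an affine change of one fixed Gevrey cutoff, choose $0\le\beta_k\le1$ that equals one for $|\xi-\xi_k|_k\le1/8$ and is supported in $|\xi-\xi_k|_k\le1/4$. On this support,

$$\tfrac34b2^{t_i}\le\max(b,|a_i\cdot\xi|)\le\tfrac94b2^{t_i}.\tag{3.3}$$

Consequently, when two supports meet, the two norms agree within a factor of three.

Put $\chi_k=\beta_k\prod_{l<k}(1-\beta_l)$. The sum of the $\chi_k$ lies in $[0,1]$ and equals one on $\Omega$. By (3.1), $\tilde p$ is uniformly within $2^{-\Lambda}$ of $\sum_kp_k$, where

$$p_k(x)=(2\pi)^{-n}\int\chi_k(\xi)\tilde\varphi(\xi)e^{-\mathrm ix\cdot\xi}\,d\xi.$$

*Step 4: locating each piece.* Fix $k$, with label $t$. Call $G$ *tame* if, on the support of $\beta_k$,

$$|\partial_\zeta^mG|\le\mathrm{poly}^m\qquad(0\le m\le P,\ |\zeta|_k\le1).$$

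In particular, $|G|\le1$ there. By Leibniz's rule, a product of $\mathrm{poly}$ uniformly tame functions is tame. The following functions are tame:

- $\chi_k$, by the comparison of norms;
- $\Phi$, by (3.2);
- $\varphi(a_i\cdot\xi)$ when $t_i=0$, since then $|a_i\cdot\zeta|\le b$ and $y_i$ is bounded;
- $q\,2^{s_jt_i}R_j(a_i\cdot\xi)$ when $t_i\ge1$, by (2.1) and (3.3), provided $b$ is large enough.

Expanding the factors in $J=\{i\in I:t_i\ge1\}$ gives

$$\chi_k\tilde\varphi=q^{-|J|}\sum_{\boldsymbol j\in\{1,\dots,q\}^J}2^{-w(\boldsymbol j)}e^{\mathrm ic(\boldsymbol j)\cdot\xi}G_{\boldsymbol j}(\xi),$$

where each $G_{\boldsymbol j}$ is smooth, tame, and vanishes outside the support of $\beta_k$. Let $v$ be the volume of the unit ball of $|\cdot|_k$, and let $|\cdot|_*$ be the dual norm. For each word, integrate by parts $P$ times in a direction that attains $|x-c(\boldsymbol j)|_*$. This yields

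$$|p_k(x)|\le v\max_{\boldsymbol j}\,2^{-w(\boldsymbol j)}\min\Bigl\{1,\Bigl(\frac{\mathrm{poly}}{|x-c(\boldsymbol j)|_*}\Bigr)^P\Bigr\}.\tag{3.4}$$

We use two bounds on $v$. The first is $v\le CT^n$. For the second, let $Z=[\Sigma^{1/2},(a_i)_{i\in I}]$, so that $ZZ^T=(1+T^{-2})\mathrm{Id}$. By Cauchy–Binet, some $n\times n$ minor of $Z$ has modulus at least $1/\mathrm{poly}$. Let $B\subset I$ index the columns $a_i$ in that minor, so $|B|\le n$. Applying Cauchy–Binet to the quadratic form $|\cdot|_k^2$ gives

$$v\le\mathrm{poly}\cdot2^{\sum_{i\in B}t_i}.$$

Call a word *significant* if $\sum_{i\in J\setminus B}s_{j_i}t_i\le\Lambda$. Since all $s_j\ge1$, every other word has $v2^{-w(\boldsymbol j)}\le\mathrm{poly}\cdot2^{-\Lambda}$. Also $v2^{-P}\le2^{-\Lambda}$. By (3.4), $|p_k(x)|\le\mathrm{poly}\cdot2^{-\Lambda}$ unless $x$ is within $|\cdot|_*$-distance $\mathrm{poly}$ of a significant center.

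*Step 5: constructing the mesh.* Use coordinates in which $|\cdot|_*$ is Euclidean. Let $\mathcal C_k$ consist of the unit grid cubes that meet these neighborhoods of the significant centers. We have $|a_i|_*\le b2^{t_i}$, and there are at most $q^n$ choices for the letters in $B$. Apply Lemma 2 with $\nu=1$ to each coordinate. Since $\sqrt\Lambda=\sqrt\lambda+O(1)$, all facets of cubes in $\mathcal C_k$ lie on

$$\mathrm{poly}\cdot2^{\sqrt{2\kappa\lambda}}\tag{3.5}$$

hyperplanes.

The support of $\chi_k$ lies in $|\xi|_k\le\mathrm{poly}$. Thus, for every $m$, the $m$th derivative of $p_k$ in a unit direction is at most $CT^n\mathrm{poly}^m$. A Taylor polynomial of degree $\mathrm{poly}$ therefore approximates $p_k$ within $2^{-\Lambda}$ on any unit cube. Let $g_k$ equal this polynomial on each cube of $\mathcal C_k$, and zero elsewhere.

The function $g=1_U\sum_kg_k$ has the accuracy required in Step 1. It is a polynomial of degree $\mathrm{poly}$ on each cell cut out by the hyperplanes (3.5), for all $k$, together with those bounding $U$. An arrangement of $h$ hyperplanes has at most $(h+1)^n$ open cells, which proves the size bound. □

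**Corollary 1 (Overlapping pieces)** Under the assumptions of Theorem 1, $p_A$ is within $2^{-\lambda}$ in $L^1$ of a sum of at most $\lambda^C2^{\sqrt{2n\kappa\lambda}}$ terms. Each term is a polynomial of degree at most $\lambda^C$, restricted to a convex polytope with at most $4n$ facets.

**Proof.** Count the cubes in $\mathcal C_k$ by Lemma 2 with $\nu=n$, and intersect each with $U$. □

## 4 Extremal Examples

In our examples, the $n$ rows of $A$ carry the same positive scalar weights $a_1,\dots,a_M$ on disjoint blocks of inputs. Thus $N=nM$ and

$$p_A(x)=\prod_{l=1}^nf(x_l),\qquad f=\text{the density of }\sum_{i=1}^Ma_iy_i.\tag{4.1}$$

A one-dimensional lower bound does not immediately extend to this product, because a mesh may have long, thin, oblique cells. We first give a test that applies to all convex cells.

### 4.1 A Test for Local Roughness

Put $D=2\lceil\lambda^3\rceil$ and $\ell=\sqrt\lambda\log_2\lambda$. Let $\psi$ be the $D$-fold convolution of $(2\pi)^{-1}e^{\mathrm it}1_{[-\pi,\pi]}(t)$, and define

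$$W(x)=\int f(x+t)\psi(t)\,dt,\qquad V_x=[x-4D,x+4D].$$

Call $x$ *rough* if $|W(x)|\ge2^{-\lambda+\ell}$.

Each factor of $\psi$ is its own restriction to $[-\pi,0]$, which has $L^1$ norm $1/2$, convolved with $\delta_0-\delta_\pi$. With $\Delta f(s)=f(s+\pi)-f(s)$, it follows that

$$|W(x)|\le\int_{x-\pi D}^x2^{-D}|\Delta^Df(s)|\,ds.\tag{4.2}$$

**Lemma 3 (Rough points force a large mesh)** Suppose that $2^{-C\sqrt\lambda}\le f\le1$ on an interval $U$. Let $X$ be a nonempty set of rough points whose windows $V_x$ are disjoint and contained in $U$. For $p_A$ as in (4.1), every piecewise rational $g$ with $\|p_A-g\|_1\le2^{-\lambda}$ has size at least $|X|^n/\mathrm{poly}$.

**Proof.** Since $f$ is a density, the length of $U$ and the number $|X|$ are at most $2^{O(\sqrt\lambda)}$. Choose $\eta=2^{-O(\sqrt\lambda)}\le1$ so that $\pi/\eta$ is an integer and $2\eta$ times the surface area of $U^n$ is at most one.

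Let $S$ be the intersection with $U^n$ of a cell of degree $d$. Let $S'$ consist of the points at distance greater than $2\eta$ from the complement of $S$. Then $S'$ is convex, and $\operatorname{vol}(S\setminus S')\le1$ by monotonicity of surface area for convex sets. We claim that

$$\text{each coordinate projection of }S'\text{ meets at most }2+Cd\sqrt\lambda\text{ windows.}\tag{4.3}$$

Let $Y=\bigcup_{x\in X}V_x$. The claim gives $\operatorname{vol}(S\cap Y^n)\le\mathrm{poly}\cdot(d+1)^n$. The cells cover at least half of $Y^n$, since $p_A\ge2^{-O(\sqrt\lambda)}$ there. Summing over the cells then proves the lemma.

To prove (4.3), consider the first coordinate. The projection of $S'$ is an interval, so it contains all but at most two of the windows it meets. Let $X'$ index those it contains, and assume $X'\ne\emptyset$. Choose a segment $\gamma(s)$ in $S'$, parametrized by its first coordinate, whose projection covers these windows. For $\omega\perp e_1$ with $|\omega|\le\eta$, put

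$$E(s)=|p_A-g|(\gamma(s)+\omega)+|p_A-g|(\gamma(s)+\omega+\eta e_1).$$

By Fubini's theorem we can choose $\omega$ so that

$$\int E(s)\,ds\le2^{-\lambda+O(\sqrt\lambda)}\tag{4.4}$$

and the denominator of $g$ does not vanish identically on either segment. When $n=1$, take $\omega=0$. By (4.4), the numerator does not vanish identically on either segment. Hence

$$r(s)=\frac{g(\gamma(s)+\omega+\eta e_1)}{g(\gamma(s)+\omega)}$$

is a nonzero rational function with at most $4d$ complex zeros and poles $\alpha$, counted with multiplicity. The same ratio formed from $p_A$ is exactly $f(s+\eta)/f(s)$, because the other coordinates cancel.

Call $x\in X'$ *regular* if $\sum_\alpha8D/|x-\alpha|\le1/2$. Since the windows are disjoint, for every $\alpha$ we have

$$\sum_{x\in X'}\min\bigl(1,8D/|x-\alpha|\bigr)\le C\log(2+|X|)\le C\sqrt\lambda.$$

At most $Cd\sqrt\lambda$ points are therefore not regular. We finish by showing that no regular point exists.

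Suppose $x$ is regular. Then $\log(r(z)/r(x))$ has an analytic branch bounded by one on $|z-x|\le8D$. With $m=\lceil2\lambda\rceil$, it follows that $\log|r|$ is within $2^{-m}$ of a real polynomial of degree $m$ on $V_x$. For $s\in[x-\pi D,x]$, put $s_l=s+l\eta$ for $0\le l\le\pi D/\eta$, and

$$\delta(s)=2^{C_1\sqrt\lambda}\Bigl(2^{-2\lambda}+\sum_lE(s_l)\Bigr),$$

where $C_1$ is a sufficiently large constant. We show that for almost every $s$,

$$2^{-D}|\Delta^Df(s)|\le C\delta(s).\tag{4.5}$$

If $\delta(s)>1$, this follows from $f\le1$. Otherwise, the lower bound on $p_A$ shows that $g$ is positive at the points in question, and

$$\bigl|\log f(s_{l+1})-\log f(s_l)-\log r(s_l)\bigr|\le2^{O(\sqrt\lambda)}E(s_l).$$

Summing gives a polynomial $F$ of degree at most $m+1$ with $|\log f(s_l)-F(l)|\le\delta(s)$. In particular, $|F(l)|=O(\sqrt\lambda)$. On this range, the exponential differs from its Taylor polynomial of degree $m$ by at most $2^{-2\lambda}$. Thus $f(s_l)$ is within $C\delta(s)$ of a polynomial in $l$ of degree at most $m(m+1)<D$. Since $\pi/\eta$ is an integer, $\Delta^D$ annihilates this polynomial, and (4.5) follows.

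Combining (4.2), (4.4) and (4.5) gives $|W(x)|\le2^{-\lambda+O(\sqrt\lambda)}$, which contradicts roughness. □

Next we find rough points among the centers (2.4). Assume that

$$2\le M\le C\sqrt\lambda,\qquad t_i\ge\log_2\lambda,\qquad2^{t_i}\le a_i\le2^{t_i+1}.\tag{4.6}$$

Then $f\le\|\varrho\|_\infty/a_1\le1$. Given $L$, call a word $\boldsymbol j$ *isolated* if every other word $\boldsymbol j'$ with $|c(\boldsymbol j')-c(\boldsymbol j)|\le L$ has $w(\boldsymbol j')\ge w(\boldsymbol j)+\ell$. Distinct isolated words have centers more than $L$ apart.

**Lemma 4 (Isolated words are rough)** There is $L=\mathrm{poly}$, with $L\ge10D$ and independent of the weights, such that under (4.6) the center of every isolated word of cost at most $\lambda-2\ell$ is rough.

**Proof.** Fourier inversion gives

$$W(x)=\frac1{2\pi}\int\Psi(\xi)e^{-\mathrm ix\xi}\prod_i\varphi(a_i\xi)\,d\xi,\qquad\Psi(\xi)=\Bigl(\frac{\sin\pi(\xi-1)}{\pi(\xi-1)}\Bigr)^D\ge0.$$

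Insert a Gevrey cutoff $0\le\chi\le1$ that equals one on $[3/4,5/4]$ and is supported in $[1/2,3/2]$. This changes $W$ by at most $Ce^{-cD}$. By Lemma 1, the result is the sum over words of

$$W_{\boldsymbol j}(x)=\frac1{2\pi}\int\chi(\xi)\Psi(\xi)e^{\mathrm i(c(\boldsymbol j)-x)\xi}\prod_iR_{j_i}(a_i\xi)\,d\xi.$$

By (2.1), $|W_{\boldsymbol j}|\le C^M2^{-w(\boldsymbol j)}$. Since $|\Psi^{(m)}|\le(\pi D)^m$, the factor multiplying the exponential has derivatives bounded by $\mathrm{poly}^m$ for $m\le D$. Integrating by parts $D$ times gives $|W_{\boldsymbol j}(x)|\le2^{-D}$ whenever $|x-c(\boldsymbol j)|>L$, for a suitable $L=\mathrm{poly}$.

Since $\sum_i1/a_i=o(1)$, (2.2) gives

$$\prod_iR_{j_i}(a_i\xi)=(1+o(1))\prod_i\gamma_{j_i}(a_i\xi)^{-s_{j_i}}$$

uniformly on the support of $\chi$. The last product has constant argument, and $\chi\Psi\ge1/2$ for $|\xi-1|\le1/D$. Hence

$$|W_{\boldsymbol j}(c(\boldsymbol j))|\ge D^{-1}C^{-M}2^{-w(\boldsymbol j)}\ge2^{-w(\boldsymbol j)-O(\sqrt\lambda)}.$$

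If $\boldsymbol j$ is isolated, the other words contribute at most $q^M(C^M2^{-w(\boldsymbol j)-\ell}+2^{-D})$ at this point. For $w(\boldsymbol j)\le\lambda-2\ell$, both this contribution and the cutoff error are negligible compared with the main term. The center is therefore rough. □

### 4.2 Uniform Inputs with Dyadic Weights

For the cube, an explicit example matches Theorem 1 up to a power of $\lambda$.

**Theorem 2 (Lower bound for the cube)** *Fix $n$ and let the inputs be uniform on $[0,1]$. For all sufficiently large $\lambda$ there is $M=\sqrt{2\lambda}-O(\log\lambda)$ with the following property. If the weights in (4.1) are proportional to $1,\frac12,\dots,2^{1-M}$, then every piecewise rational $g$ with $\|p_A-g\|_1\le2^{-\lambda}$ satisfies*

$$\operatorname{size}(g)\ge\lambda^{-C}\,2^{n\sqrt{2\lambda}}.$$

**Proof.** Put $t_0=\lceil\log_2(2L)\rceil$, $t_i=t_0+M-i$ and $a_i=2^{t_i}$. The $2^M$ centers are distinct consecutive multiples of $2^{t_0}$, so every word is isolated. Every word has cost $Mt_0+M(M-1)/2$. The largest $M$ for which this is at most $\lambda-2\ell$ equals $\sqrt{2\lambda}-O(\log\lambda)$. For this $M$, all centers are rough by Lemma 4.

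The variable $\sum_{i\ge2}a_iy_i$ lies in $[0,a_1]$ and is symmetric about its mean $\mu$. Hence $f\ge1/(2a_1)$ on $[\mu,\mu+a_1]$. This interval contains the windows of at least $2^{M-1}-2$ centers, and Lemma 3 applies. □

### 4.3 General Inputs with Random Weights

When the orders differ, the words that determine the exponent use the letter $j$ with frequency $2^{-\kappa s_j}$. Their contributions could be canceled by other words of equal or lower cost. Lemma 2 shows that such competitors occupy few positions, and random weights make collisions with them unlikely.

**Theorem 3 (Lower bound for every admissible density)** *Fix $n$ and an admissible $\varrho$. For all sufficiently large $\lambda$ there are $N=O(\sqrt\lambda)$ and $A\in\mathbb R^{n\times N}$ of rank $n$ such that every piecewise rational $g$ with $\|p_A-g\|_1\le2^{-\lambda}$ satisfies*

$$\operatorname{size}(g)\ge2^{\,n\sqrt{2\kappa\lambda}-C\lambda^{2/5}}.$$

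**Proof.** Let $H=\sum_j\kappa s_j2^{-\kappa s_j}>0$. For a large constant $C_2$, put

$$t_0=\lambda^{2/5},\qquad t_i=t_0+H(M-i)\quad(3\le i\le M),\qquad t_1=t_2=t_3+C_2.$$

Take $M$ maximal subject to $t_1\le\sqrt{2\kappa\lambda}$, so that $HM=\sqrt{2\kappa\lambda}-O(\lambda^{2/5})$. Choose the $a_i$ independently and uniformly in $[2^{t_i},2^{t_i+1}]$. Then (4.6) holds.

*Step 1: typical words.* Call a word *typical* if $j_1=1$, $j_2=q$, and

$$\Bigl|\sum_{i=3}^m(\kappa s_{j_i}-H)\Bigr|\le C\sqrt M\qquad(3\le m\le M).$$

Draw $j_3,\dots,j_M$ independently with probabilities $2^{-\kappa s_j}$. The summands are bounded and centered. By Kolmogorov's maximal inequality, the word is typical with probability at least $1/2$, if $C$ is large enough. Each typical word has probability at most $2^{-HM+O(\sqrt M)}$. There are therefore at least $2^{HM-O(\sqrt M)}$ typical words.

For a typical word, summation by parts gives, for every $i$,

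$$\kappa\sum_{l\ge i}s_{j_l}t_l=H\sum_{l\ge i}t_l+O(t_1\sqrt M)=\frac{t_i^2-t_0^2}2+O(\lambda^{3/4}).\tag{4.7}$$

Recall that $t_0^2=\lambda^{4/5}$. Taking $i=1$ shows that $w(\boldsymbol j)\le\lambda-2\ell$. With $\Lambda_i=\ell+\sum_{l\ge i}s_{j_l}t_l$, (4.7) also gives

$$\sqrt{2\kappa\Lambda_i}\le\sqrt{t_i^2-t_0^2/2}\le t_i-c\lambda^{3/10}.\tag{4.8}$$

*Step 2: isolation.* Fix a typical word $\boldsymbol j$. Suppose that $\boldsymbol j'$ prevents it from being isolated, and let $i$ be the first index at which they differ. Then $\sum_{l>i}s_{j'_l}t_l\le\Lambda_i$ and

$$\Bigl|a_i(z_{j'_i}-z_{j_i})+\sum_{l>i}a_lz_{j'_l}-\sum_{l>i}a_lz_{j_l}\Bigr|\le L.$$

Condition on $(a_l)_{l>i}$. By Lemma 2, all possible values of $\sum_{l>i}a_lz_{j'_l}$ lie in $\mathrm{poly}\cdot2^{\sqrt{2\kappa\Lambda_i}}$ unit intervals. The weight $a_i$ has density $2^{-t_i}$, and $|z_{j'_i}-z_{j_i}|\ge c$. Sum over $i$ and $j'_i$, and use (4.8). The probability that $\boldsymbol j$ is not isolated is at most

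$$\mathrm{poly}\cdot2^{-c\lambda^{3/10}}\le\tfrac12.$$

We can therefore fix weights for which at least half of the typical words are isolated. By Lemma 4, their centers form a set $X$ of rough points with disjoint windows, and

$$|X|\ge2^{\sqrt{2\kappa\lambda}-O(\lambda^{2/5})}.$$

*Step 3: positivity.* On each of $(z_1,z_2)$ and $(z_{q-1},z_q)$, the density $\varrho$ is analytic and not identically zero. It is thus positive almost everywhere on both. For $\alpha\in[1/2,2]$, the density of $y_1+\alpha y_2$ at $z_1+\alpha z_q$ is therefore

$$\int\varrho\bigl(z_1+\alpha(z_q-u)\bigr)\varrho(u)\,du>0.$$

This density is jointly continuous in $\alpha$ and the evaluation point. By compactness, the density of $a_1y_1+a_2y_2$ is at least $c_02^{-t_1}$ within distance $c_02^{t_1}$ of $x_0=a_1z_1+a_2z_q$, where $c_0>0$ depends only on $\varrho$.

We have $\sum_{i\ge3}a_i\le C2^{t_3}$, so $C_2$ can be chosen in advance to make

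$$\max_j|z_j|\sum_{i\ge3}a_i\le\tfrac14c_02^{t_1}.$$

Then $f\ge c_02^{-t_1}$ on the interval of radius $\frac12c_02^{t_1}$ about $x_0$. This interval contains $V_x$ for every $x\in X$. Lemma 3 completes the proof. □

Inverting the bounds of Theorems 1 and 3 gives the convergence rate.

**Corollary 2 (Optimal rate)** Fix $n$ and an admissible $\varrho$, and let

$$\mathcal E(m)=\sup_{N,A}\ \inf_{\operatorname{size}(g)\le m}\|p_A-g\|_1.$$

Whether $g$ ranges over piecewise polynomial or piecewise rational functions,

$$\log_2\frac1{\mathcal E(m)}=(1+o(1))\frac{(\log_2m)^2}{2\kappa n^2}\qquad(m\to\infty).$$

**Remark 1 (Comparison to local averaging)** A histogram is the case $d_i=0$ of Definition 2. Already for the sum of two uniform inputs, whose density is triangular, a histogram with $m$ cells has $L^1$ error at least $c/m$. Corollary 2 improves on every such power. It also shows that no choice of convex cells and local degrees achieves error $\exp(-m^\theta)$ uniformly over subspaces, for any $\theta>0$.

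## 5 Conclusions

For a fixed active dimension and independent inputs with a common admissible density, we have determined the optimal worst-case rate for approximating the projected density on convex meshes. The rate does not depend on the number of inputs. The input distribution enters its leading exponent only through the root $\kappa$ of (1.2), and rational pieces do not improve that exponent.

The bounds are asymptotic, and we have not optimized their polynomial factors. For $n\ge2$, Corollary 1 and Theorem 3 show that overlapping pieces are more efficient in the worst case: they reduce the exponent from $n\sqrt{2\kappa\lambda}$ to at most $\sqrt{2n\kappa\lambda}$. We do not know whether the latter exponent is optimal.
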